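\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\Rel}{\mathrm{Rel}}

\title{On the Time-Bounded Reachability Problem for Recursive Timed Automata
with Local and Global Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Krishna, Manasa and Trivedi showed that time-bounded reachability is
undecidable for recursive timed automata. They recovered decidability, even for
hybrid variables, when the context is bounded and everything is passed by
reference. We determine, for clocks, exactly how much passing by value can be
allowed. Call a clock local if every call passes it by value, and global if no
call does. We show that the problem is undecidable with two local and two global
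clocks, and decidable with one local clock and any number of global clocks. More
generally, fix the family of sets of clocks that calls may pass by value, and
allow any number of global clocks. The problem is decidable if and only if the
family consists of a single set with at most one clock. With bounded context, it
is decidable if and only if the family has at most one non-empty set. The lower
bounds come from Hilbert's tenth problem, and the algorithms from the
existential theory of addition and divisibility.
\end{abstract}

\section{Introduction}

Recursive timed automata (RTAs), due to Trivedi and Wojtczak~\cite{TW10}, add
the clocks of timed automata~\cite{AD94} to recursive state
machines~\cite{AEY01}. An RTA consists of components that call each other
through boxes. Each box names a set of clocks that are \emph{passed by value}:
on return they get back the values they had at the call. The other clocks are
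\emph{passed by reference} and keep the values left by the callee. Reachability
is undecidable with three clocks. It is decidable for glitch-free RTAs, where
each box passes all clocks in the same way~\cite{TW10}.

Following the programme of time-bounded verification~\cite{OW10}, Krishna,
Manasa and Trivedi~\cite{KMT14,KMT15} asked whether a bound on the total elapsed
time restores decidability. They showed that it does not, using five clocks. On
the positive side, they proved that time-bounded reachability is decidable for
recursive hybrid automata with bounded context (call stack) that pass everything
by reference. They conjectured that the bound on the context is
unnecessary~\cite{KMT14}.

These results leave out the convention of most programming languages. In the
reduction of~\cite{KMT14}, a clock is passed by value at one box and by
reference at the next. In a program, a variable is usually declared once, as
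local or as global. An RTA with both local and global clocks is not glitch-free,
so none of the results above applies to it. Such an automaton can already do
some arithmetic in bounded time.

\begin{example}\label{ex:div}
Let $x$ be local and let $y,z$ be global. Component $D$ has a single edge, which
has guard $x=1$ and resets $z$. Component $M$ calls $D$ any number of times and
then exits with guard $y=1$. All edges of $M$ also require $z=0$, so time passes
only in $D$. Start $M$ with $x=1-a$, $y=1-b$ and $z=0$. Every call lasts exactly
$a$, since $x$ is restored after it. Hence $M$ can exit if and only if $b$ is an
integer multiple of $a$. This takes time $b\le 1$, however many calls are made.
\end{example}

\noindent{\bf Contributions.}
A \emph{discipline} is a family $\PP$ of sets of clocks, namely the sets that
boxes are allowed to pass by value. Any number of further, global, clocks may be
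used. We settle the decidability of (one-player) time-bounded reachability for
every discipline, with and without a bound on the context. The result is
Table~\ref{tab:res}.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
Sets passed by value & Bounded context & Unbounded context\\
\midrule
$\emptyset$ only & D \cite{TW10} & D \cite{TW10}\\
$L$ only, $|L|=1$ & \textbf{D} & \textbf{D}\\
$L$ only, $|L|\ge2$ & \textbf{D} & \textbf{U} (2 global clocks)\\
$\emptyset$ and $L$, $|L|\ge1$ & \textbf{D} & \textbf{U} (2 global clocks)\\
two or more non-empty sets & \textbf{U} (context $\le 2$) & \textbf{U}\\
\bottomrule
\end{tabular}
\medskip
\caption{Time-bounded reachability for RTAs with global clocks. D means
decidable for any number of global clocks, and U means undecidable. Bold entries
are proved here.}
\label{tab:res}
\end{table}

The lower bounds apply to recursive hybrid automata as well, so they limit any
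extension of the positive result of~\cite{KMT14}. That result cannot accommodate
two non-empty by-value sets, whichever they are. Its conjectured extension to
unbounded context fails as soon as boxes also have the option of passing one
fixed clock by value, even with three clocks in all. The upper bounds give
classes of RTAs for which a time bound does restore decidability: without it,
even one local clock and non-nested calls make reachability undecidable
(Remark~\ref{rem:unbounded}).

The frontier is the one between divisibility and multiplication. In
Example~\ref{ex:div} the number $N$ of calls occurs in one product, $Na$. If a
run can measure both $Na$ and $Na'$ for unrelated $a$ and $a'$, then it can
multiply. In the decidable cases we show that divisibility constraints describe
all that a run can do.

\smallskip\noindent{\bf Related work.}
Clocks that are restored or frozen during calls also occur in timed recursive
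state machines~\cite{BMP10} and in nested timed automata with frozen
clocks~\cite{LOY15}. The latter have local and global clocks, and reachability
over unbounded time is undecidable for them with several global clocks. In
dense-timed pushdown automata the clocks on the stack keep running, and
reachability is decidable~\cite{AAS12}.

We borrow several ideas. The component $D$ of Example~\ref{ex:div}, and halving
a value by guessing and checking, come from~\cite{TW10,KMT14}. Cutting a
time-bounded run into boundedly many parts goes back to Brihaye et
al.~\cite{BDG12}, and evaluating durations at the corners of regions is familiar
from priced timed automata~\cite{BBL08}. Divisibility has been linked to
parametric timed automata~\cite{AHV93} and to parametric one-counter
automata~\cite{HKOW09}. Lemma~\ref{lem:mult} is a variant of arguments of
Denef~\cite{Den79}, Lipshitz~\cite{Lip81} and Pheidas~\cite{Phe87}.

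\smallskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} collects facts from arithmetic and automata theory.
Section~\ref{sec:rta} defines the model and states the main theorems.
Section~\ref{sec:undec} proves the lower bounds and Section~\ref{sec:dec} the
upper bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Diophantine Equations}

By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat93}, there
is an integer polynomial $p$ for which it is undecidable, given $m\ge2$, whether
$p(m,X_1,\dots,X_r)=0$ has a solution in integers. We use the following normal
form.

\begin{lemma}\label{lem:h10}
There is a computable sequence of systems $S_m$ of equations
\[ n_i=c,\qquad n_i=n_jn_l,\qquad n_i=n_j+n_l \]
over the positive integers, where $c$ denotes a constant, such that:
solvability of $S_m$ is undecidable; the numbers of unknowns and equations do
not depend on $m$; and a solvable $S_m$ has a solution with all values at least
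$2$. The same holds with $1/n_i=1/n_j+1/n_l$ in place of sums.
\end{lemma}
\begin{proof}
Write each $X_i$ as a difference of two positive unknowns, which can be taken to
be at least $2$. Move the negative terms to the other side, double both sides,
and add $2$ to both. Then introduce an unknown for each subterm. For the last
claim, $n_i=n_j+n_l$ is equivalent to $1/(n_jn_l)=1/(n_in_j)+1/(n_in_l)$.
\qed
\end{proof}

Write $n\mid_2 q$ if $q=2^sn$ for some $s\in\N$.

\begin{lemma}\label{lem:mult}
Over the positive integers, multiplication is definable by an existentially
quantified conjunction of atoms $n_i=1$, $n_i=n_j+n_l$, $n_i\mid n_j$ and
$n_i\mid_2 n_j$.
\end{lemma}
\begin{proof}
Since $t=nr$ is equivalent to $2t+r=(2n+1)r$, it suffices to define $t=nr$ for
odd $n$. We claim that it holds if and only if there are $p,q,c$ with
\begin{gather*}
1\mid_2 p,\qquad n\mid_2 q,\qquad n+1\mid_2 q+p,\\
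n+r\mid c,\qquad n+r+1\mid c,\qquad c+t<p,\qquad p+r\mid q+t .
\end{gather*}
If $t=nr$, take $c=(n+r)(n+r+1)$, a large power of two $p$, and $q=np$.
Conversely, let $p=2^s$, $q=2^in$ and $2^in+2^s=2^j(n+1)$. Suppose $i\ne s$.
Then $j>\min(i,s)$, as $2^j$ is a weighted mean of $2^i$ and $2^s$. But
$2^in+2^s$ is not divisible by $2^{\min(i,s)+1}$, because $n$ is odd. So $i=s$
and $q=np$. Next, $c>nr$ gives $|t-nr|<p$. Since $q+t\equiv t-nr \pmod{p+r}$, we
get $t=nr$.
\qed
\end{proof}

\subsection{Semilinear Sets and Divisibility}

A set is \emph{semilinear} if it is a finite union of sets
$\mathbf b+\N\mathbf p_1+\dots+\N\mathbf p_r\subseteq\N^d$. These are
effectively the sets definable in Presburger arithmetic~\cite{GS66}. Our trees
are finite, ordered and labelled, with at most two children per vertex. A set of
trees is \emph{regular} if a tree automaton accepts it or, equivalently, if it
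is definable in monadic second-order logic (MSO)~\cite{ThW68}. Together with
Parikh's theorem~\cite{Par66}, this gives the following fact. For an MSO formula
$\varphi(X_1,\dots,X_d)$, the vectors $(|X_1|,\dots,|X_d|)$, taken over all
trees and satisfying assignments, form an effectively semilinear set.

For non-negative reals, let $u\mid v$ mean $v\in\N u$. We call a relation on the
non-negative reals \emph{definable} if it is built with $\wedge$, $\vee$ and
$\exists$ from such atoms and from linear equations and (strict or weak)
inequalities with rational coefficients. All our definability claims are
effective.

\begin{lemma}\label{lem:def}
Emptiness of definable relations is decidable. For semilinear $S\subseteq\N^d$,
the relations
$\{(\mathbf w,\mathbf n\cdot\mathbf w):\mathbf w\in\mathbb R_{\ge0}^d,\
\mathbf n\in S\}$ and $\{(u,u\mathbf n):u\ge0,\ \mathbf n\in S\}$ are definable.
\end{lemma}
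\begin{proof}
Take a real solution and fix the quotients in its true divisibility atoms. What
remains is a rational linear system, so there is a rational solution. Clear
denominators, treating the common denominator as a new positive unknown that
multiplies the constant terms. We obtain an equisatisfiable existential sentence
of $(\N;0,1,+,\le,\mid)$. Such sentences are decidable by the theorem of
Bel'tyukov and Lipshitz~\cite{Bel76,Lip78}.

For $S=\mathbf b+\sum_i\N\mathbf p_i$, the values $\mathbf n\cdot\mathbf w$ are
the sums $\mathbf b\cdot\mathbf w+\sum_i s_i$ with
$(\mathbf p_i\cdot\mathbf w)\mid s_i$. The vectors $u\mathbf n$ are the sums
$u\mathbf b+\sum_i s_i\mathbf p_i$ with $u\mid s_i$.
\qed
\end{proof}

\section{Recursive Timed Automata}\label{sec:rta}

\subsection{Syntax}

We use the model of~\cite{TW10,KMT14}. An RTA has finitely many clocks and
components. A component has finitely many \emph{nodes}, among them disjoint sets
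of entries and exits, and finitely many \emph{boxes}. A box $\beta$ is mapped to
a component and carries the set $P(\beta)$ of clocks that it passes by value. It
has a \emph{call port} $(\beta,en)$ for each entry and a \emph{return port}
$(\beta,ex)$ for each exit of that component. Nodes and ports are
\emph{locations}.

An \emph{edge} joins two locations of a component, and has a guard and a set of
clocks to reset. No edge leaves a call port or an exit. Each location has an
invariant. Guards and invariants are conjunctions of constraints $x\bowtie k$
with $k\in\N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. An RTA is \emph{hierarchical}
if its call graph is acyclic.

\begin{definition}
A \emph{discipline} is a finite non-empty family $\PP$ of finite sets of clocks.
An RTA is \emph{over $\PP$} if $P(\beta)\in\PP$ for every box $\beta$. Its
clocks outside $\bigcup\PP$ are \emph{global}. If $\PP=\{L\}$, the clocks in $L$
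are \emph{local}.
\end{definition}

\subsection{Semantics}

A configuration $(\kappa,q,\nu)$ consists of a \emph{context} $\kappa$, a
location $q$, and a valuation $\nu$ satisfying the invariant of $q$. The context
is a stack of pairs of a box and a valuation. There are four kinds of steps.
\begin{enumerate}
\item A \emph{delay} adds some $t>0$ to all clocks. It is not allowed at call
ports and exits.
\item An \emph{edge} whose guard holds is taken, and its clocks are set to $0$.
\item A \emph{call} at $(\beta,en)$ pushes $(\beta,\nu)$ and moves to $en$.
\item A \emph{return} at an exit $ex$ pops a pair $(\beta,\nu')$, moves to
$(\beta,ex)$, and gives the clocks in $P(\beta)$ their values in $\nu'$.
\end{enumerate}
A run is a finite sequence of steps, and its duration is the sum of its delays.
In~\cite{KMT14} a delay and the following edge form one step. This makes no
difference, since invariants are convex.

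\subsection{Time-Bounded Reachability Problems}

An instance of \emph{time-bounded reachability} consists of an RTA, an initial
node, a non-negative rational valuation $\nu_0$, a set of final locations, and
$T\in\N$. It asks whether a run of duration at most $T$, starting with the empty
context, reaches a final location. In the \emph{bounded-context} version we are
also given $K\in\N$, and all contexts of the run must have length at most $K$.

\begin{theorem}\label{thm:undec}
Time-bounded reachability is undecidable for
\begin{enumerate}
\item RTAs with two local and two global clocks;
\item RTAs over $\{\emptyset,\{x\}\}$ with two global clocks;
\item hierarchical RTAs over $\{P,Q\}$, for any distinct non-empty $P$ and $Q$,
with a fixed number of global clocks and contexts of length at most two.
\end{enumerate}
Each statement holds for a fixed time bound and the initial valuation zero.
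\end{theorem}

\begin{theorem}\label{thm:dec}
For any number of global clocks, the following problems are decidable:
\begin{enumerate}
\item time-bounded reachability over $\{L\}$, where $|L|\le1$;
\item bounded-context time-bounded reachability over $\{\emptyset,L\}$, for any
$L$.
\end{enumerate}
\end{theorem}

An automaton need not use all the sets or all the clocks of its discipline, so
these theorems cover every case.

\begin{corollary}
Let $\PP$ be a discipline, and allow any number of global clocks. Time-bounded
reachability over $\PP$ is decidable if and only if $\PP=\{L\}$ with $|L|\le1$.
Its bounded-context version is decidable if and only if $\PP$ contains at most
one non-empty set.
\end{corollary}

\section{Undecidability Results}\label{sec:undec}

All three reductions guess a solution of $S_m$ and check its equations one by
one. We first build a small instruction set that they share.

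\subsection{Two Registers in Three Clocks}

Fix $P\in\PP$, a clock $x\in P$, a clock $y\notin P$, and a global clock $z$. We
write $\st{a,b}$ for a valuation with
\[ x=1-a,\qquad y=1-b,\qquad z=0,\qquad 0<a\le1,\qquad 0\le b\le1 . \]
Components are written as programs. The expression $(g\,/\,c)$ is an edge with
guard $g$ that resets the clock $c$. Sequencing, choice and iteration ${}^*$ are
implemented with fresh nodes, and all invariants are true. The expression
$[\pi]$ is a box that passes $P$ by value and calls a component with body $\pi$.
Unless stated otherwise, a box is entered and left by edges with guard $z=0$.
Thus $[\pi]$ restores $a$ and keeps the value of $b$ computed by $\pi$.

\begin{lemma}\label{lem:ins}
From $\st{a,b}$, each instruction below can be completed exactly under the
stated condition. It then has the stated result and takes time at most $3$. The
instruction $\ins{sub}$ takes time $a$.
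\begin{center}\upshape
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Name & Program & Condition & Result\\
\midrule
$\ins{full}$ & $(z{=}0/y)$ & & $\st{a,1}$\\
$\ins{zero}$ & $(z{=}0\wedge y{=}1/z)$ & $b=0$ & $\st{a,0}$\\
$\ins{guess}$ & $\ins{full};[(y{<}1/z)]$ & & any $\st{a,b'}$, $b'>0$\\
$\ins{sub}$ & $[(x{=}1\wedge y{\le}1/z)]$ & $a\le b$ & $\st{a,b-a}$\\
$\ins{less}$ & $[(y{=}1\wedge x{<}1/z)]$ & $b<a$ & $\st{a,0}$\\
$\ins{diff}$ & $[(y{=}1/z)(x{=}1/y)(z{=}1/z)]$ & $b\le a$ & $\st{a,a-b}$\\
$\ins{swap}$ & $\ins{diff};(y{=}1\wedge x{<}1/y)[(x{=}1/y)(z{=}1/z)]$
 & $0<b\le a$ & $\st{b,a}$\\
$\ins{move}$ & $(z{=}0/x);\ins{swap}$ & $b>0$ & $\st{b,1}$\\
$\ins{copy}$ & $[(y{=}1/z)];\ins{diff}$ & & $\st{a,a}$\\
\bottomrule
\end{tabular}
\end{center}
In $\ins{swap}$, the edge before the last box leads directly to its call port.
\end{lemma}
\begin{proof}
In $\ins{diff}$ the guards force the delays $b$, $a-b$ and $1-a+b$, which
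requires $b\le a$. The last delay is the final value of $y$, and $x$ is
restored.

In $\ins{swap}$, the edge after $\ins{diff}$ is taken after the delay $a-b$ and
requires $b>0$. It gives $(x,y,z)=(1-b,0,a-b)$. In the box, the delay $b$ leads
to $y=0$ and $z=a$. The delay $1-a$ then leads to $y=1-a$ and $z=0$. On return
$x=1-b$. The total time is $2+b$. The other rows are immediate.
\qed
\end{proof}

Let $\ins{swap}^<$ be $\ins{swap}$ with $x<1$ added to the first guard of its
$\ins{diff}$. Its condition is $0<b<a$. Note that consecutive instructions
$\ins{sub}$ take total time at most $1$.

\subsection{Unbounded Context with Two Global Clocks}

We prove items 1 and 2 of Theorem~\ref{thm:undec} together. The discipline is
$\{\{x,x'\}\}$ or $\{\emptyset,\{x\}\}$, the set $P$ is its non-empty member,
and $y,z$ are the global clocks. Recursion is used only in the next lemma.

\begin{lemma}\label{lem:inv}
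Over either discipline there are programs $\ins{Inv}_{\ins{less}}$ and
$\ins{Inv}_{\ins{zero}}$ that lead from $\st{a,b}$ to
$\st{a,1/\lfloor b/a\rfloor}$ in time at most $7$. The first can be completed
exactly when $a\le b$, and the second exactly when $b/a$ is a positive integer.
\end{lemma}
\begin{proof}
Let $t$ be $\ins{less}$ or $\ins{zero}$.

\smallskip\noindent{\bf Discipline $\{\emptyset,\{x\}\}$.}
Let $R$ be the following component, all calls to which pass nothing by value:
\[
R=\ins{sub};\ \bigl(\text{call }R\ \text{ or }\ (t;\ins{guess};\ins{move})\bigr);\
\ins{sub},
\qquad
\ins{Inv}_t=[\,\text{call }R;\ins{zero};\ins{diff}\,].
\]
Suppose the recursion reaches depth $N\ge1$. The descent subtracts $a$ from $b$
exactly $N$ times. The test $\ins{less}$ then holds if and only if
$N=\lfloor b/a\rfloor$, and $\ins{zero}$ holds if and only if $N=b/a$. Next we
reach $\st{a',1}$ for an arbitrary $a'\in(0,1]$. The ascent subtracts $a'$
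exactly $N$ times, so the final $\ins{zero}$ holds if and only if $a'=1/N$. Then
$\ins{diff}$ sets $b=1/N$, and the outer box restores $a$.

\smallskip\noindent{\bf Discipline $\{\{x,x'\}\}$.}
Let $G$ be the program $(x{=}1/x)(y{=}1/y)(z{=}1/z)$, with an unguarded reset of
$x'$ inserted before a nondeterministically chosen one of its three edges. It
requires $a\le b$ and lasts one time unit. It reproduces $\st{a,b}$ and leaves
$x'=1-a'$ for an arbitrary $a'\in[0,1]$. Let $\ins{sub}'$ and $\ins{diff}'$ use
$x'$ in place of $x$, and put
\[
R=\ins{sub};\ \bigl([R]\ \text{ or }\ (t;\ins{full})\bigr);\ \ins{sub}',
\qquad
\ins{Inv}_t=G;[R];\ins{zero};\ins{diff}' .
\]
Every instruction in $R$ preserves both $x$ and $x'$. As before, the descent
determines $N$ and the ascent forces $Na'=1$. In both constructions the time
bound follows by adding up the times of the instructions.
\qed
\end{proof}

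\begin{lemma}
Items 1 and 2 of Theorem~\ref{thm:undec} hold.
\end{lemma}
\begin{proof}
Take $S_m$ in the second form of Lemma~\ref{lem:h10}, with unknowns
$n_1,\dots,n_k$. We store a whole solution in the continued fraction of one
number $w\in(0,1]$. Put $r_{-1}=1$ and $r_0=w$. While $r_i>0$, put
$d_i=\lfloor r_{i-1}/r_i\rfloor$ and $r_{i+1}=r_{i-1}-d_ir_i$.

\smallskip\noindent{\bf Reading an unknown.}
The program $\ins{sub}^*;\ins{swap}^<$ leads from $\st{r_i,r_{i-1}}$ to
$\st{r_{i+1},r_i}$ if $r_{i+1}>0$, and has no other outcome. Hence
\[ \ins{Dig}_i=[\,\ins{move};(\ins{sub}^*;\ins{swap}^<)^i;\ins{Inv}_{\ins{less}}\,] \]
leads from $\st{a,w}$ to $\st{a,1/d_i}$, and blocks if $d_i$ is undefined. Put
\[
\ins{Pair}_{ij}=\ins{copy};\ins{Dig}_i;\ins{swap};\ins{Dig}_j,
\qquad
\ins{Is}_l=[\,\ins{swap};\ins{Dig}_l;\ins{sub};\ins{zero}\,].
\]
From $\st{w,b}$, the first leads to $\st{1/d_i,1/d_j}$, provided that
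$1/d_i\le w$. The second can be completed if and only if $b=1/d_l\le w$, and it
restores $a=w$.

\smallskip\noindent{\bf Checking the equations.}
The zero valuation is $\st{1,1}$. The main component executes
$\ins{guess};\ins{move}$ to reach $\st{w,1}$ for an arbitrary $w$. It then runs
one check for each equation and reaches the final location. The checks, all of
which restore $a=w$, are
\[
\begin{array}{l@{\qquad}l}
n_i=c: & [\,\ins{copy};\ins{Dig}_i;\ins{move};\ins{sub}^c;\ins{zero}\,],\\
n_i=n_jn_l: & [\,\ins{Pair}_{ij};\ins{Inv}_{\ins{zero}}\,];\ \ins{Is}_l,\\
1/n_i=1/n_j+1/n_l: & [\,\ins{Pair}_{ij};\ins{diff}\,];\ \ins{Is}_l .
\end{array}
\]
The second compares $d_j/d_i$ with $1/d_l$, and the third compares
$1/d_i-1/d_j$ with $1/d_l$. So if all checks are completed, the numbers $d_i$
solve $S_m$.

Conversely, take a solution with all $n_i\ge2$. Let $w$ be the irrational number
with $(d_0,d_1,\dots)=(1,n_1,\dots,n_k,1,1,\dots)$. Then $1/n_i\le1/2<w$ for all
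$i$, so all checks can be completed.

\smallskip\noindent{\bf Time taken.}
$\ins{Dig}_i$ takes time at most $4i+10$. Each check therefore takes time $O(k)$,
whatever $w$ and $c$ are. The total is bounded independently of $m$.
\qed
\end{proof}

\subsection{Bounded Context with Two Non-Empty Sets}\label{sec:two}

\begin{lemma}
Item 3 of Theorem~\ref{thm:undec} holds.
\end{lemma}
\begin{proof}
Name the two sets so that $Q\not\subseteq P$, and choose $x\in P$ and
$y\in Q\setminus P$. By Lemmas~\ref{lem:h10} and~\ref{lem:mult}, we may assume
that $S_m$ consists of a fixed number of atoms $n_i=c$, $n_i=n_j+n_l$,
$n_i\mid n_j$ and $n_i\mid_2n_j$ in unknowns $n_1,\dots,n_k$. We use global
clocks $z,h,g_0,\dots,g_k$, where $h$ is never reset. The guard $g\in\N$
abbreviates parallel edges with guards $g=0,\dots,g=T$.

\smallskip\noindent{\bf Storing the unknowns.}
The run starts with the edges $(i<h<i+1/g_i)$ for $i=0,\dots,k$. This chooses
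numbers $v_i\in(0,1)$ such that, from then on, $g_i$ is an integer exactly when
$h$ has fractional part $v_i$. We intend $n_i=v_i/v_0$. Put
\begin{align*}
\ins{Load}_{ij}&=(g_i\in\N/x)(g_j\in\N/y)(h\in\N\wedge x<1/z),\\
\ins{Cmp}_l&=[(h\in\N/z)]\,(x=1\wedge g_l\in\N/z).
\end{align*}
$\ins{Load}_{ij}$ requires $v_i\le v_j$ and yields $\st{v_i,v_j}$ at an integer
time. From $\st{a,b}$, the box in $\ins{Cmp}_l$ waits for an integer time and
restores $x$. So $\ins{Cmp}_l$ tests $a=v_l$.

\smallskip\noindent{\bf Constants, sums and divisibility.}
These are checked by
\[
\begin{array}{l@{\qquad}l}
v_i=cv_0: & \ins{Load}_{0i};\ins{sub}^c;\ins{zero},\\
v_i\mid v_j: & \ins{Load}_{ij};\ins{sub}^*;\ins{zero},\\
v_i=v_j+v_l: & \ins{Load}_{ii};(g_j\in\N\wedge x<1/z);\ins{Cmp}_l .
\end{array}
\]
In the last line the middle edge forces the delay $v_j$, which leaves
$a=v_i-v_j$.

\smallskip\noindent{\bf Powers of two.}
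Let $\ins{Chk}_r$ be a box that passes $Q$ by value and has the body
$\ins{sub}^r;\ins{zero}$. It tests $b=ra$ in time $ra$. It preserves $b$ because
$y\in Q$, and it preserves $a$ because its body does. We check
$v_j\in\{2^sv_i:s\in\N\}$ by
\[
\ins{Load}_{jj};\ \ins{guess};\ \ins{Chk}_2;\
\bigl((x<1/z);\ins{Chk}_3;\ins{sub}\bigr)^*;\ \ins{Cmp}_i .
\]
The loop is entered with $\st{v_j,2v_j}$, which is possible if $v_j\le1/2$. From
$\st{a,2a}$, a delay $t$ gives $\st{a-t,2a-t}$, and $\ins{Chk}_3$ forces
$t=a/2$. Then $\ins{sub}$ gives $\st{a/2,a}$. So one iteration halves $a$ in time
$5a/2$, and the whole loop takes time at most $5v_j$.

\smallskip\noindent{\bf The complete automaton.}
It checks $v_0\mid v_i$ for all $i$, and then all atoms of $S_m$. A successful
run yields the solution $n_i=v_i/v_0$. Conversely, given a solution, choose
$v_0$ so small that all $v_i=n_iv_0$ are at most $1/2$. Each check can then be
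completed in time $9$. So we let $T$ be $k+1$ plus nine times the number of
checks. There is no recursion, and calls are nested only in $\ins{Chk}_r$.
\qed
\end{proof}

\begin{remark}\label{rem:unbounded}
The checks for constants, sums and divisibility use only $P=\{x\}$ and
non-nested calls. Without a time bound they already give undecidability. Add a
loop $(g=1/g)$ at every non-exit node for each $g\in\{h,g_0,\dots,g_k\}$, and
read $g\in\N$ as $g\in\{0,1\}$. An edge $(0<h<1/g_i)$ now chooses $v_i$ afresh,
and the checks can be repeated indefinitely. Represent a counter value $c$ by
$2^{-c}v_0$. Guessing a value and checking a sum doubles or halves a stored
value. $\ins{Load}_{0i}$ tests $v_0\le v_i$, and checking $v_0=v_i+v_l$ for a
guessed $v_l$ tests $v_i<v_0$. This simulates a two-counter machine, so the time
bound in Theorem~\ref{thm:dec} is needed.
\end{remark}

\section{Decidability Results: One Local Clock, or Bounded Context}
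\label{sec:dec}

We prove both parts of Theorem~\ref{thm:dec} together. For part 2, first unfold
the automaton to depth $K$ and inline the boxes that pass nothing by value. A
fresh global clock forbids delays at the former call ports and exits. So in both
parts we have an RTA over $\{L\}$, and either $|L|\le1$ or all its contexts have
length at most $K$.

We view a run as a tree and cut it into boundedly many pieces, which interact
only through linear constraints. We then show that the behaviour of each piece
is definable.

\subsection{Cutting a Run into Pieces}

\noindent{\bf Run trees.}
The vertices of the \emph{tree} of a run are its positions $0,\dots,n$. The
parent of $v>0$ is $v-1$, unless $v$ is entered by a return. In that case the
parent is the position of the matching call port. Thus the first child of a call
port is the entry of the callee, and its second child, if any, is the return
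port. The run visits the tree in preorder.

To avoid confusion with the edges of the automaton, we call the edges of a tree
\emph{arcs}. The arc into $v$ is \emph{positive}, of length $t$, if $v$ is
entered by a delay $t$. All other arcs have length zero. Global clocks evolve
along the preorder, and local clocks evolve along the branches.

A \emph{life} of a clock starts at the root or at a vertex entered by a reset of
that clock, and extends up to, but not including, the next resets. For a global
clock it is an interval of positions. For a local clock it is a connected part
of the tree. The value of the clock at $v$ is its value at the start of the
life, plus the length of the arcs from there to $v$. These arcs are taken in
preorder for a global clock and along the branch for a local clock.

\smallskip\noindent{\bf Pieces.}
Call a set $C$ of vertices \emph{closed} if it contains the first and last
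positions and is closed under least common ancestors. Cutting the tree at the
vertices of $C$ partitions the arcs into \emph{pieces}. A piece has a \emph{top}
vertex in $C$, which lies on exactly one of its arcs. By closure it has at most
one other vertex in $C$, called its \emph{hole}. Its \emph{spine} is the path
from the top to the hole, and is empty if there is no hole.

An arc of a piece is \emph{late} if its lower end comes after the hole in the
run, and \emph{early} otherwise. The early arcs are consecutive steps of the run
and lie between two consecutive positions of $C$. The same is true of the late
arcs.

\smallskip\noindent{\bf Schemes.}
In a run of duration at most $T$, all clock values are bounded by a known
integer $c$. The \emph{cells} are the sets $\{k\}$ and $(k,k+1)$ for
$0\le k\le c$. A \emph{scheme} is a tree without lengths. Each vertex is labelled
with a location, the step that enters it (without the amount of a delay), and a
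cell for each clock. Some vertices are \emph{marked}, and some marked vertices
are \emph{anchors}. A life is \emph{long} if it contains an anchor, and
\emph{short} otherwise. The label of a vertex also records which of its lives
are long. We require the following.
\begin{description}
\item[(S1)] Ignoring clock values, the tree is that of a run from the initial
node to a final location. The cells satisfy all guards and invariants, and the
cells of the root contain $\nu_0$.
\item[(S2)] A life that starts with a reset starts in the cell $\{0\}$. Within a
life only delays change the cell, and no cell after a delay is $\{0\}$. Short
lives use only the cells $\{0\}$ and $(0,1)$.
\item[(S3)] The set of anchors and the set of marked vertices are both closed.
\item[(S4)] The first vertex of each long life is marked. In a long life of a
global clock, so are the first and last vertices that carry any given cell.
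\item[(S5)] Each piece determined by the marked vertices has one of three types:
(i) it has no late arcs; (ii) its top lies in no long life of a local clock;
(iii) $L=\{x\}$, and its spine lies in one long life of $x$ and carries a single
cell of $x$.
\end{description}
These conditions are expressible in MSO, so the schemes with at most $M$ marked
vertices form a regular set for each $M$.

A \emph{timing} of a scheme gives positive lengths to its positive arcs, and so
determines all clock values. It is \emph{valid} if the following hold.
\begin{description}
\item[(V1)] The total length is at most $T$, and at most $1/3$ elapses between
consecutive anchors.
\item[(V2)] In long lives of global clocks, the value at each marked vertex lies
in its cell.
\item[(V3)] In long lives of local clocks, the value at each vertex lies in its
cell.
\end{description}
By (V1), every piece has total length at most $2/3$. This holds both for the
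pieces determined by the anchors and for those determined by the marked
vertices.

\begin{lemma}\label{lem:scheme}
One can compute $M$ such that a final location is reachable within time $T$ if
and only if some scheme with at most $M$ marked vertices has a valid timing.
\end{lemma}
\begin{proof}
Given a valid timing, we show that every value lies in its cell. By (S1) we then
have a run. A short life of a global clock lies between consecutive anchors. A
short life of a local clock lies inside one piece determined by the anchors. So
values in short lives are at most $2/3$, and their cells are right by (S2). In a
long life of a global clock the value is non-decreasing, so (S4) and (V2)
suffice. The remaining case is (V3).

Conversely, take a run of duration at most $T$. Split its delays so that it has
a position at each multiple of $1/3$ up to its duration, and label its tree with
the true cells. As anchors take one such position for each multiple, the first
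and last positions, and all their least common ancestors. Closing under least
common ancestors at most doubles the size of a set. Now (V1) holds, and so does
(S2) by the argument above. Each anchor lies in one life of each clock, so the
number of long lives is bounded. Mark the anchors and the vertices required by
(S4), and close this set.

It remains to obtain (S5). If $L=\emptyset$, all pieces have type (ii).

If contexts have length at most $K$, also mark the at most $K$ call ports whose
calls are pending at each marked position. A call pending at one of these ports
is pending at that position too, so it is marked. The least common ancestor of
two incomparable vertices is a call port pending at the earlier one. So the
marked set is still closed. A late arc would branch off the spine at an unmarked
call port pending at the hole, and there is none. So all pieces have type~(i).

If $L=\{x\}$, consider each spine whose top lies in a long life of $x$. Mark both
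ends of each of its arcs that changes the cell within this life or leaves this
life. There are boundedly many such arcs, since $x$ is non-decreasing along the
spine within a life. Marking spine vertices preserves closure. A life that starts
strictly inside a spine is short, by (S4). So each new piece has no hole, or is
a single arc, or has type (ii) or (iii).
\qed
\end{proof}

\subsection{The Durations of a Regular Set of Trees}

The next lemma handles pieces of type (i). Let
$0=\theta_0<\dots<\theta_p<\theta_{p+1}=\infty$ be \emph{thresholds}, and put
$w_j=\theta_j-\theta_{j-1}$. The \emph{zones} are the points
$\theta_0,\dots,\theta_p$ and the open intervals $Z_j=(\theta_{j-1},\theta_j)$.
In a \emph{zoned tree}, each arc is declared zero or positive, and each vertex
carries the name of a zone. Give lengths to the positive arcs so that the
\emph{depth} of each vertex, that is, its distance from the root, lies in its
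zone. The total length is then a \emph{duration} of the tree.

\begin{lemma}\label{lem:zones}
For a regular set $F$ of zoned trees, one can compute a semilinear set
$H\subseteq\N^p\times\{0,1\}^{p+1}$ with the following property. For all values
of the thresholds, the durations of trees in $F$ are exactly the numbers
\[ \sum_{j\le p}n_jw_j+\sum_{j\le p+1}r_j
\qquad\text{with }(\mathbf n,\boldsymbol\varepsilon)\in H, \]
where $r_j=0$ if $\varepsilon_j=0$, and $0<r_j<w_j$ if $\varepsilon_j=1$.
\end{lemma}
\begin{proof}
A tree has a duration if and only if its root has zone $\theta_0$, zero arcs
preserve the zone, and each positive arc enters a later zone or stays in an open
zone. These conditions are regular, so assume that they hold throughout $F$.

Fix a tree. A \emph{class} is a maximal set of vertices connected by zero arcs.
We must choose the depths of the classes in open zones, and the choices in
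different zones are independent. Each arc spans an interval of depths. Let
$\tau_j$ be the total length of the parts of arcs that lie in $Z_j$. The
duration is $\sum_j\tau_j$, and $\tau_j$ depends only on the choices in $Z_j$. If
no vertex has zone $Z_{p+1}$ then $\tau_{p+1}=0$. Otherwise $\tau_{p+1}$ takes
every positive value, by scaling.

Let $j\le p$. Put $s(v)=(\mathrm{depth}(v)-\theta_{j-1})/w_j$ for $v$ in $Z_j$.
Put $s(v)=0$ in earlier zones and $s(v)=1$ in later zones. Then
\[ \tau_j/w_j=\sum_{\text{arcs }(v,v')}\bigl(s(v')-s(v)\bigr). \]
This is an affine function of the values of $s$ on the classes in $Z_j$. These
values range over a non-empty open polytope: they lie in $(0,1)$ and increase
strictly along positive arcs. Call a $0/1$-valued point of its closure a
\emph{cut}. Every point $s$ of the closure is a convex combination of cuts,
namely the average of the indicator functions of $\{s>t\}$ over $t\in(0,1)$. At
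a cut, our function counts the arcs that go from $0$ to $1$.

Each class in $Z_j$ is entered by exactly one positive arc. So the function is
constant if and only if exactly one positive arc leaves each such class. In this
case call $Z_j$ \emph{rigid}. The range of the function is then the common value
of all cuts. Otherwise the range is the open interval between the least and
greatest values of cuts. In both cases it is a union of integers and of
intervals $(n,n+1)$. It contains the integer $n_j$ (for $\varepsilon_j=0$), or
the interval $(n_j,n_j+1)$ (for $\varepsilon_j=1$), if and only if there are
cuts with values $m_j,m'_j$ such that
\[ m_j<n_j+\varepsilon_j/2<m'_j,\qquad\text{or}\qquad
Z_j\text{ is rigid and }n_j+\varepsilon_j/2=m_j . \]
Cuts, rigidity and the occurrence of $Z_{p+1}$ are expressible in MSO. So as the
tree and the cuts vary, the tuples that list all $m_j,m'_j$, the rigid zones, and
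whether $Z_{p+1}$ occurs form a semilinear set. The set $H$ is
Presburger-definable from it.
\qed
\end{proof}

\subsection{Sums along a Spine}

A piece of type (iii) has an early and a late duration. Both are sums over the
subtrees that hang off the spine, and the local clock may take unboundedly many
values along the spine. We show that boundedly many values are enough. The
difficulty is that guards can force delays to be strictly positive, so that a
delay cannot simply be dropped.

Let $\Sigma$ be an alphabet of $d$ letters and let $\delta\notin\Sigma$. Let
$\Psi(w)\in\N^d$ count the letters of $\Sigma$ in $w$. For
$w=w_0\delta w_1\cdots\delta w_m$ with all $w_i\in\Sigma^*$, put
\[ \Rel(w)=\Bigl\{\Bigl(u_0,\ u_m,\ \sum_{i=0}^m u_i\Psi(w_i)\Bigr):
u_0>u_1>\dots>u_m\ge0\Bigr\}. \]

\begin{lemma}\label{lem:spine}
If $W$ is a regular language, then $\bigcup_{w\in W}\Rel(w)$ is definable.
\end{lemma}
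\begin{proof}
Take a finite automaton for $W$ with $n$ transitions, and apply $\Psi$ and
$\Rel$ to its paths. The \emph{point} of a $\delta$-step is the value of $\Psi$
on the prefix that ends there. If $\pi$ has the points $S_1,\dots,S_m$, then
\[ \sum_iu_i\Psi(w_i)=u_m\Psi(\pi)+\sum_j(u_{j-1}-u_j)S_j . \]
The convex combinations of a finite family in which all weights are positive
form the relative interior of its convex hull. So for $m\ge1$ we have
$(u,u',\sigma)\in\Rel(\pi)$ if and only if $u>u'\ge0$ and
\begin{equation}\label{eq:xi}
\xi:=\frac{\sigma-u'\Psi(\pi)}{u-u'}\ \in\
\operatorname{relint}\operatorname{conv}\{S_1,\dots,S_m\}.
\end{equation}
For a set $J$ of \emph{selected} $\delta$-steps, let $\Rel(\pi,J)$ be $\Rel$ of
the word in which the other letters $\delta$ are erased. By~\eqref{eq:xi}, if
the selected points have the same affine hull as all the points, then
$\Rel(\pi,J)\subseteq\Rel(\pi)$.

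\smallskip\noindent{\bf A regular certificate.}
Let $E$ be a strongly connected set of transitions, and let $e\in E$ read
$\delta$. A \emph{basic loop} of $(E,e)$ is a path in $E$ of length at most $3n$
that starts at the target of $e$ and ends with $e$. Let $V_E$ be the vector
space spanned by the values of $\Psi$ on closed paths in $E$. We use three
facts.
\begin{enumerate}
\item[(a)] Every transition of $E$ lies on a basic loop of length at most $2n$.
\item[(b)] The values of $\Psi$ on basic loops span $V_E$. Indeed, any simple
cycle can be inserted into a loop given by (a).
\item[(c)] On two paths in $E$ with the same end states, $\Psi$ differs by an
element of $V_E$. To see this, append a common return path.
\end{enumerate}
Call a factor of $\pi$ \emph{saturated} if, for some such $(E,e)$, it uses only
transitions of $E$ and contains, for every basic loop $\gamma$, an occurrence of
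$e\gamma$ whose $\delta$-steps are all selected. Call $(\pi,J)$ \emph{certified}
if every unselected $\delta$-step lies in a saturated factor. This is a regular
property.

Suppose $(\pi,J)$ is certified. The two ends of $e\gamma$ give selected points
that differ by $\Psi(\gamma)$. By (b), the affine hull of the selected points is
therefore invariant under $V_E$. By (a), an unselected step shares its transition
with a selected step of the same factor, so their points differ by an element of
$V_E$. Hence the two affine hulls agree, and $\Rel(\pi,J)\subseteq\Rel(\pi)$.

\smallskip\noindent{\bf Boundedly many selected steps suffice.}
Let $\pi$ be accepting and let $(u,u',\sigma)\in\Rel(\pi)$. We construct an
accepting certified $(\pi',J)$ with $(u,u',\sigma)\in\Rel(\pi',J)$, where $|J|$
is bounded by a computable function of $n$ and $d$. For $m=0$ there is nothing
to do. Otherwise let $\xi$ be as in~\eqref{eq:xi}, and let $A$ be the affine hull
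of the points of $\pi$.

First select a set $J_0$ of at most $2d+2$ steps, the convex hull of whose
points is a neighbourhood of $\xi$ in $A$. To find it, take an affine basis of
$A$ among the points, with barycentre $o$. For small $\eta>0$, the point
$\xi+\eta(\xi-o)$ lies in the convex hull of all points. Add at most $d+1$ points
whose hull contains it, using Carath\'eodory's theorem.

Let $r$ be the number of paths of length at most $3n$, and put $N=2r(3n+3)$.
Call a path \emph{rich} if it is a concatenation of $N$ paths, each of which
uses all transitions of the whole. A path with at most $k$ distinct transitions
is a concatenation of at most $(2N)^k$ single steps and rich paths. To see this,
repeatedly split off the shortest prefix that uses all transitions of the path.
If this succeeds $N$ times, the path is rich. Otherwise it consists of fewer
than $N$ single steps and at most $N$ paths with fewer distinct transitions, and
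induction applies. Decompose in this way the factors that remain when the steps
of $J_0$ are removed, and select all the single $\delta$-steps.

Consider a rich factor whose set $E$ of transitions contains a
$\delta$-transition $e$. Then $E$ is strongly connected. By the choice of $N$,
the factor contains $2r$ disjoint factors $eB$, where $B$ ends with $e$ and uses
every transition of $E$ more than $3n$ times. Allot two of them to each basic
loop $\gamma$. Removing the transitions of $\gamma$ from those of $B$ leaves a
balanced multigraph with support $E$. It has an Euler circuit $B'$ that ends with
$e$. Replace the first allotted factor by $e\gamma B'$ and the second by
$eB'\gamma$, each with its own $B'$. Both now contain $e\gamma$. Select the
$\delta$-steps of these two occurrences.

Do this in every such rich factor. The resulting pair $(\pi',J)$ is accepting
and certified, and $|J|$ is bounded as required. Each replacement preserves
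$\Psi$. So $\Psi(\pi')=\Psi(\pi)$, and the points of $J_0$ and of the two ends
of each replaced factor are unchanged. For each $\gamma$ we have therefore
selected a point in $A+\Psi(\gamma)$ and a point in $A-\Psi(\gamma)$.

Let $V$ be the sum of the spaces $V_E$ that occurred. By (c), all points of
$\pi'$ lie in $A+V$. The convex hull of the selected points contains a
neighbourhood of $\xi$ in $A$. Hence it contains $\xi\pm\eta\Psi(\gamma)$ for all
$\gamma$ and small $\eta$. By (b) it is a neighbourhood of $\xi$ in $A+V$. So
$\xi$ lies in its relative interior, and $(u,u',\sigma)\in\Rel(\pi',J)$.

\smallskip\noindent{\bf The formula.}
Our relation is thus the union of $\Rel(\pi,J)$ over a regular language of pairs
with boundedly many selected steps. Take an automaton for this language, and fix
the sequence of its transitions that read the selected steps. There are finitely
many choices. The factors $w_i$ around these steps then range independently over
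regular languages, whose images under $\Psi$ are semilinear. Each term
$u_i\Psi(w_i)$ is definable by Lemma~\ref{lem:def}.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

Take $M$ from Lemma~\ref{lem:scheme}, and a tree automaton for the schemes with
at most $M$ marked vertices. A \emph{skeleton} specifies the marked vertices,
their labels, their relative positions in the tree, the transitions of the tree
automaton at them, and the type of each piece. There are finitely many
skeletons. Once one is fixed, the pieces range independently over computable
regular sets.

For each piece introduce variables $\tau_e$, $\tau_\ell$ and $\tau_s$ for the
total lengths of its early arcs, its late arcs and its spine. The time of each
marked vertex is a sum of variables $\tau_e$ and $\tau_\ell$, determined by the
skeleton. Long lives start at marked vertices. So the value of a clock at a
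marked vertex of a long life is also a known linear term. For a global clock it
is given by a difference of two times, and for a local clock by a sum of spine
lengths. Hence (V1), (V2), and (V3) at marked vertices are linear constraints.

A long life of a local clock that contains an unmarked vertex of a piece also
contains its top, since the life is connected and starts at a marked vertex. So
the rest of (V3) is a separate condition on each piece. It relates
$(\tau_e,\tau_\ell,\tau_s)$ to the values $\nu(x)$ at the top of those local
clocks whose lives there are long. We show that, in the presence of the linear
constraints, this relation is definable.

\smallskip\noindent{\bf Type (i).}
Here $\tau_\ell=0$. As thresholds take $0$, $\tau_s$, and the positive numbers
among $k-\nu(x)$ for $k\le c+1$. Form a disjunction over the possible orders of
these terms. For a fixed order, the zone of a vertex determines the cells of all
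clocks that are still in the life they had at the top. Label the trees with zones
in all ways that agree with these cells and give the hole the zone $\tau_s$. (If
there is no hole, $\tau_s=0$.) This is a regular set of zoned trees, and
$\tau_e$ ranges over its durations. Apply Lemmas~\ref{lem:zones}
and~\ref{lem:def}.

\smallskip\noindent{\bf Type (ii).}
Condition (V3) imposes nothing. For a given tree, each of $\tau_s$,
$\tau_e-\tau_s$ and $\tau_\ell$ is zero if none of the corresponding arcs is
positive. Otherwise it takes any positive value, independently of the other two.
We can compute which of the eight cases occur.

\smallskip\noindent{\bf Type (iii).}
Let $k$ be the least integer above the cell of $x$ on the spine, and put $u=k-x$
at each spine vertex. The linear constraints put $x$ in this cell at the top and
at the hole, and hence along the whole spine. In particular $u>0$.

Consider a subtree that hangs off a spine vertex with value $u$. It is attached
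by a zero arc. Use the single positive threshold $\theta_1=u$. For a vertex in
the same life of $x$ as the spine, the zones $0$, $(0,u)$, $u$ and $(u,\infty)$
correspond to the cell of the spine, $(k-1,k)$, $\{k\}$ and $(k,k+1)$. For the
last one we use that the piece has length at most $2/3$. Other vertices may have
any zone.

For each state $q$ of the tree automaton, Lemma~\ref{lem:zones} now gives a
semilinear set $H_q\subseteq\N\times\{0,1\}^2$ that does not depend on $u$. It
describes the durations $nu+r_1+r_2$ of the subtrees accepted from $q$. Encode
$(n,\varepsilon_1,\varepsilon_2)\in H_q$ by the word
$\mathsf a^n\mathsf b^{\varepsilon_1}\mathsf c^{\varepsilon_2}$. These words form
a regular language, because semilinear subsets of $\N$ are ultimately periodic.

Walk down the spine. Write $\delta$ for each positive arc and such a word for
each hanging subtree, using letters $\mathsf a',\mathsf b',\mathsf c'$ if the
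subtree is late. The words obtained from all pieces allowed by the skeleton form
a regular language $W$. Let $u_{\mathrm{top}}=k-\nu(x)$. Then the possible
triples $(\tau_e,\tau_\ell,\tau_s)$ are exactly those for which, for some
$\sigma$,
\[
(u_{\mathrm{top}},\,u_{\mathrm{top}}-\tau_s,\,\sigma)\in\bigcup_{w\in W}\Rel(w),
\qquad
\begin{aligned}
\tau_e&=\tau_s+\sigma_{\mathsf a}+\rho_1+\rho_2,\\
\tau_\ell&=\sigma_{\mathsf a'}+\rho'_1+\rho'_2 .
\end{aligned}
\]
Here $\rho_1$ is the sum of the remainders $r_1$ of the early subtrees. It is $0$
if $\sigma_{\mathsf b}=0$, and ranges over $(0,\sigma_{\mathsf b})$ otherwise.
Similarly $\rho_2$ is $0$ if $\sigma_{\mathsf c}=0$, and ranges over $(0,\infty)$
otherwise. The primed terms are treated in the same way. This relation is
definable by Lemma~\ref{lem:spine}.

\smallskip
Take the conjunction of the linear constraints and of the formulas for the
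pieces, and then the disjunction over all skeletons. The result is satisfiable
if and only if some scheme with at most $M$ marked vertices has a valid timing.
The theorem follows from Lemmas~\ref{lem:scheme} and~\ref{lem:def}. \qed

\section{Conclusion}

When global clocks are available, the sets that boxes pass by value determine
whether time-bounded reachability for RTAs is decidable. With unrestricted
recursion one local clock can be allowed, but two cannot. With bounded context
one non-empty by-value set can be allowed, but two cannot.

We have not determined the complexity of the decidable cases, or the least
number of global clocks in the undecidable ones. Our algorithms are for clocks
only. In particular, they do not address the conjecture of~\cite{KMT14} on
hybrid variables passed by reference.

\end{document}
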